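# Worst-agent error of compensating gossip with probabilistic quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compensating gossip algorithm of Carli, Fagnani, Frasca and Zampieri, run with probabilistic quantization, has a steady-state root mean square error of at most half a quantization step. This paper studies the expected steady-state error of the *worst* of the $N$ agents. We take $N$ large and the initial states generic, for instance independent samples from a fixed integrable law not concentrated on the half-integers. The error is then at least of order $\log\log N$ on every connected network. With uniform edge selection, it has order $(\log N/\log\Delta)^{1/3}+\log\log N$ on every connected $\Delta$-regular graph, and it equals $\log\log N/(2\log\varphi)+O(1)$ on the complete graph, where $\varphi$ is the golden ratio.

## 1 Introduction

A gossip algorithm computes an average through repeated meetings of randomly chosen neighbors [2]. On digital links the messages must be quantized, and this may alter the very average that is being computed. The *compensating* rule of Carli, Fagnani, Frasca and Zampieri [1] prevents this: each agent subtracts half of the message it sends and adds half of the message it receives.

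The guarantees proved in [1] for this rule depend on the quantizer. With deterministic rounding, every agent ends up within one quantization step of the average. With unbiased random rounding, the root mean square error over the agents is asymptotically at most one half, on any network. The second guarantee says little about individual agents, and Example 1 of [1] shows that one unlucky meeting can push two agents out of their common quantization bin.

We ask whether such accidents accumulate. *Once the algorithm has settled, how far from the average is the worst agent, and how does this depend on the network?*

### Related works

Probabilistic quantization in consensus has mostly been studied through mean square errors [1,3,4,5]. Sample path bounds for an algorithm with vanishing gains are given in [4]. For the present problem, the mean square result of [1] gives only the bound $\sqrt N/2$.

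The closest techniques come from the balancing of indivisible tokens. There, rounding errors are summed against differences of a backward averaging process [6], and martingale inequalities are applied to the sum [7]. This gives a deviation $O(\sqrt{\log N})$ from exact averaging on any graph [8], and a discrepancy $O(\log\log N)$ on expanders [7]. The method, in the form of [8,9], carries over to our algorithm and gives $O(\sqrt{\log N})$; we record this in Section 2.

The long-run behavior of tokens is different, however. Their maximum load never increases, and the discrepancy falls to a constant [8,9]. The compensating rule has no such monotonicity, and we know of no earlier lower bound on its worst-agent error.

We borrow several further ideas. The splitting of a random sum into an $\ell^1$ part and an $\ell^2$ part is classical [10]. Lower bounds obtained by forcing the roundings in many disjoint places appear for smoothing networks in [11]. The large steps of an averaging system are counted in [12], with bounds depending on $N$. Section 5 uses layered induction [13] and a drift estimate in the spirit of [14]. The constant found there also occurs, through a Fibonacci recursion of different origin, in Vöcking's allocation scheme [15].

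### Statement of contributions

Let $J_\infty$ be the expected steady-state error of the worst agent. Our upper bounds hold for every initial condition. Our lower bounds hold for large $N$ and generic initial conditions (Assumption 1), and some assumption of this kind is necessary.

In Section 3 we prove that $J_\infty$ is at most of order $(\log N/\log(1+d))^{1/3}+\log\log N$, if no agent has more than a fraction $1/d$ of its meetings, on average, with any one neighbor. The main tool is a count of the steps of the backward process at which many agents hold similar values.

In Section 4 we prove two lower bounds. The first, of order $\log\log N$, holds for every connected graph and all selection probabilities, so no network design keeps the error bounded. The second, of order $(\log N/\log\Delta)^{1/3}$, holds for uniform selection on every connected graph of maximum degree $\Delta$. On regular graphs with uniform selection the bounds match. The order of the error then depends only on $N$ and the degree: it is the same on a ring and on a bounded-degree expander.

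In Section 5 we use a symbolic dynamics to compute $J_\infty$ up to an additive constant on the complete graph with uniform selection.

## 2 Problem statement

### 2.1 Algorithm and cost

Let $\mathcal G$ be a connected undirected graph on the agents $1,\dots,N$, with $N\ge16$. At each iteration an edge is drawn independently of the past, the edge $(i,j)$ having probability $W_{ij}=W_{ji}>0$. The sequence of edges is the *schedule*. The selection is *uniform* if all edges are equally likely. The selected agents perform the update

$$
\begin{aligned}
x_i(t+1)&=x_i(t)-\tfrac12 q_p(x_i(t))+\tfrac12 q_p(x_j(t)),\\
x_j(t+1)&=x_j(t)-\tfrac12 q_p(x_j(t))+\tfrac12 q_p(x_i(t)),
\end{aligned}\tag{1}
$$

and the others keep their states. Each of the two agents quantizes its state once per meeting. We write the probabilistic quantizer as $q_p(x)=\lfloor x+\omega\rfloor$, where the *dithers* $\omega$ are independent and uniform on $[0,1)$. The initial condition is integrable, possibly deterministic. The initial condition, the schedule and the dithers are mutually independent.

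The average $\bar x$ of the states is invariant. Our cost is

$$
J_\infty=\lim_{t\to\infty}\mathbb E\,\|x(t)-\bar x\mathbf 1\|_\infty ,
$$

and Proposition 2.2 shows that the limit exists. We denote the maximum degree by $\Delta$, and put

$$
d=\min_i\ \frac{\sum_j W_{ij}}{\max_j W_{ij}}\in[1,N-1].
$$

For uniform selection, $d$ is the minimum degree. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

### 2.2 Initial conditions

The update (1) changes each state by a multiple of $1/2$, so the distance of $x_i(t)$ from $\frac12\mathbb Z$ is constant in time. Fix $\eta\in(0,1/4]$ and call agent $i$ *generic* if this distance is at least $\eta$. The state $x$ of a generic agent always has fractional part in $[\eta,1-\eta]$. Consequently

$$
\omega<\eta\ \Rightarrow\ q_p(x)=\lfloor x\rfloor\le x-\eta,\qquad
\omega\ge1-\eta\ \Rightarrow\ q_p(x)=\lfloor x\rfloor+1\ge x+\eta. \tag{2}
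$$

**Assumption 1.** *The initial states are independent, and each agent is generic with probability at least $\eta$.*

This covers deterministic initial conditions in which all agents are generic. It also covers independent samples from a fixed integrable law not concentrated on $\frac12\mathbb Z$, with $\eta$ depending only on that law. The assumption is in force only where stated.

### 2.3 Backward dynamics

If $(i,j)$ is selected at time $t$, let $P(t)=I-\frac12(e_i-e_j)(e_i-e_j)^*$. Exact gossip with the same schedule is $z(t+1)=P(t)z(t)$, with $z(0)=x(0)$. We use the standard fact that on a connected graph exact gossip converges almost surely to the initial average [2].

With $\delta_i=q_p(x_i)-x_i$, the update (1) reads

$$
x(t+1)=P(t)x(t)+\tfrac12(\delta_j-\delta_i)(e_i-e_j).
$$

Fix a horizon $t$ and a vector $w$. The *backward process* is defined by $p(0)=w$ and $p(s)=P(t-s)p(s-1)$. Its *step* $s$ uses the edge $(i,j)$ and the errors $\delta_i,\delta_j$ of iteration $t-s$. Set

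$$
g_s=p_i(s-1)-p_j(s-1),\qquad a_s=|g_s|,\qquad \xi_s=\tfrac12(\delta_j-\delta_i)\in[-1,1].
$$

We call $a_s$ the *gap* of the step. Telescoping $p(s)^*x(t-s)$ gives

$$
w^*\big(x(t)-z(t)\big)=\sum_{s=1}^t g_s\xi_s. \tag{3}
$$

Two facts about averaging will be used repeatedly. First, a step replaces $p$ by the midpoint of $p$ and a permutation of $p$. Hence *every symmetric convex function of $p$ is nonincreasing*. Second, let $\phi$ have a Lipschitz derivative. A step with gap $a$ and midpoint $m=(p_i+p_j)/2$ lowers $\sum_l\phi(p_l)$ by

$$
\int\Big(\frac a2-|u-m|\Big)_+\phi''(u)\,du. \tag{4}
$$

It follows that

$$
\sum_s a_s^2\le2\|w\|_2^2,\qquad\text{and}\qquad \sum_s a_s\le N-1\ \text{ if } w=e_v. \tag{5}
$$

The first bound is (4) with $\phi(u)=u^2$. For the second, $\sum_{k<l}|p_k-p_l|$ starts at $N-1$ and loses at least $a_s$ at step $s$.

**Lemma 2.1.** *Let $S$ be a set of steps determined by the schedule and $x(0)$, and let $V=\sum_{s\in S}a_s^2$ and $R=\sum_{s\in S}g_s\xi_s$. Condition on the schedule, on $x(0)$, and on the dithers of the steps outside $S$. Then, for $\theta\in\mathbb R$ and $u>0$,*

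$$
\mathbb E\,e^{\theta R}\le e^{\theta^2V/16},\qquad \mathbb P[\pm R\ge u]\le e^{-4u^2/V}.
$$

*Proof.* Given all earlier iterations, the two errors of a step in $S$ are independent and centered, and each lies in an interval of length one. By Hoeffding's lemma, the conditional expectation of $e^{\theta g_s\xi_s}$ is at most $e^{\theta^2a_s^2/16}$. Successive conditioning gives the first bound, and Markov's inequality gives the second. ∎

**Proposition 2.2.** *We always have $\|x(t)-z(t)\|_\infty\le N-1$. Given $x(0)$, the process $x(t)$ is a finite Markov chain, and it converges in law to a vector $X$ whose law is stationary. Moreover,*

$$
J_\infty=\mathbb E\|X-\bar x\mathbf 1\|_\infty=\lim_{t\to\infty}\mathbb E\|x(t)-z(t)\|_\infty .
$$

*For every given $x(0)$, all $h,\beta>0$, and either choice of sign,*

$$
\mathbb P\big[\|X-\bar x\mathbf 1\|_\infty\ge h\big]\le2Ne^{-2h^2},\qquad
\mathbb P\big[\#\{i:\pm(X_i-\bar x)\ge h\}\ge\beta N\big]\le2^Ne^{-2\beta Nh^2}. \tag{6}
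$$

*Proof.* The first claim follows from (3) and (5). Thus $x(t)$ stays in a bounded subset of $x(0)+\frac12\mathbb Z^N$, which is finite.

For convergence in law it suffices that each closed communicating class contain a state with a self-loop. Take a state of least Euclidean norm in the class, and an edge with $x_i\le x_j$. If $\lceil x_i\rceil<\lfloor x_j\rfloor$, sending these two integers would lower the norm. Hence both agents can send $\lfloor x_j\rfloor$, which leaves the state unchanged.

The formulas for $J_\infty$ follow by dominated convergence. Finally, Lemma 2.1 and (5) give in the limit $\mathbb E\exp(w^*(X-\bar x\mathbf 1))\le\exp(\|w\|_2^2/8)$. Take for $w$ the indicator of a set of agents multiplied by $\pm4h$. Markov's inequality and a union bound over the sets give (6). ∎

**Remark 2.1.** Assumption 1 cannot simply be dropped. Suppose $x(0)\in\frac12\mathbb Z^N$. Then $2x_i-q_p(x_i)\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$, so the chain cannot leave a cube $[k,k+1]^N$ with $k\in\mathbb Z$. Always rounding upward reproduces the symbolic dynamics of [1, Theorem 3.2], which brings all the numbers $2x_i$ to two consecutive integers. Such a cube is therefore accessible from every state, and $J_\infty\le1$.

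## 3 Upper bound

Throughout this section $w=e_v$, so that $p(s)$ is a probability vector. In view of (3), we want to bound

$$
\nu(\varepsilon)=\#\{s:a_s\ge\varepsilon\},\qquad 0<\varepsilon\le1 .
$$

Regard each selected edge as an ordered pair $(i,j)$. The *crowd* of the step is the set $\{l:|p_l-p_i|\le|p_j-p_i|\}$, evaluated just before the step. It contains $i$ and $j$, and its members need not be neighbors of $i$. The step is *$r$-crowded* if its crowd has at least $r$ members.

We show first that crowded steps with large gaps are few, whatever the schedule. We then show that a random schedule rarely produces the other steps.

### 3.1 Arbitrary schedules

**Lemma 3.1.** *For every schedule, every real $r\ge1$ and every $\varepsilon\in(0,1]$, the number of $r$-crowded steps with gap at least $\varepsilon$ is at most*

$$
106\,r^{-1/2}\varepsilon^{-3/2}+32\,\varepsilon^{-1}.
$$

*Proof.* We show that at most $68r^{-1/2}\varepsilon^{-3/2}+16\varepsilon^{-1}$ of these steps have gap $a\in[\varepsilon,2\varepsilon)$. Summing over the scales $2^k\varepsilon\le1$ then gives the claim.

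Let $K=\lceil\sqrt{r/\varepsilon}\,\rceil\le2\sqrt{r/\varepsilon}$. If $K>N$, append to $p$ zero entries that are never selected. For $y>0$ define the convex function

$$
\chi_y(u)=\begin{cases}u^2/2,&|u|\le y,\\ y|u|-y^2/2,&|u|>y.\end{cases}
$$

*Case $p_i\le1/K+2\varepsilon$.* Both selected entries are at most $y=1/K+4\varepsilon$. The nonincreasing quantity $\sum_l\chi_y(p_l)$ lies in $[0,y]$, and by (4) the step lowers it by $a^2/4$. The number of these steps is therefore at most

$$
4y/\varepsilon^2\le4r^{-1/2}\varepsilon^{-3/2}+16\varepsilon^{-1}.
$$

*Case $p_i>1/K+2\varepsilon$.* Put $F=\chi_{4\varepsilon}/(4\varepsilon)$, which is convex and 1-Lipschitz, and define

$$
\Psi_A(p)=\sum_{k,l\in A}\big(p_k+p_l+F(p_k-p_l)\big),\qquad \Psi(p)=\max_{|A|=K}\Psi_A(p).
$$

The function $\Psi$ is symmetric and convex, hence nonincreasing along the process, and $0\le\Psi\le4K$. Each $\Psi_A$ is nondecreasing in every coordinate. Thus any set of $K$ largest entries attains the maximum.

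Let $p'$ be the vector after the step, and let $A$ index $K$ largest entries of $p'$. All members of the crowd have entries above $1/K$, both before and after the step. Fewer than $K$ entries can exceed $1/K$, so $A$ contains the crowd. In particular $i,j\in A$, and the linear terms of $\Psi_A$ do not change. With $m=(p_i+p_j)/2$, we obtain

$$
\Psi(p)-\Psi(p')\ge\Psi_A(p)-\Psi_A(p')
=2F(a)+2\sum_{l\in A\setminus\{i,j\}}\big[F(p_i-p_l)+F(p_j-p_l)-2F(m-p_l)\big].
$$

Every bracket is nonnegative. For $l$ in the crowd, all three arguments lie in $[-4\varepsilon,4\varepsilon]$, and the bracket equals $a^2/(16\varepsilon)$. Also $2F(a)=a^2/(4\varepsilon)$. So each member of the crowd, including $i$ and $j$, contributes $a^2/(8\varepsilon)$, and $\Psi$ drops by at least $r\varepsilon/8$. The number of these steps is at most $32K/(r\varepsilon)\le64r^{-1/2}\varepsilon^{-3/2}$. ∎

Since all steps are 1-crowded, every schedule satisfies

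$$
\nu(\varepsilon)\le138\,\varepsilon^{-3/2}. \tag{7}
$$

### 3.2 Random schedules

Put $M=\log N/\log(1+d)$, so that $1\le M\le2\log N$.

**Proposition 3.2.** *Fix $v$ and $t$. With probability at least $1-N^{-3}$, for all $\varepsilon\in(0,1]$,*

$$
\nu(\varepsilon)\le C\big(d^{-1/4}\varepsilon^{-3/2}+\varepsilon^{-1}+\min\{M,\varepsilon^{-3/2}\}\big). \tag{8}
$$

*Proof.* For $d<64$ this follows from (7). Let $d\ge64$, $r=\sqrt d$ and $\theta=\frac14\log d\ge1$. Orient each selected edge by a fair coin. The reversed schedule is i.i.d., so, given the previous backward steps and the first agent $i$, each partner $j$ has probability at most $1/d$.

Call a partner *near* if it would make the step not $r$-crowded. The crowd of the near partner with the largest gap contains all near partners, so there are fewer than $r$ of them. Thus a near partner is chosen with probability at most $d^{-1/2}$. Moreover, every partner that is not near gives a larger gap than every near partner.

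Fix $\varepsilon$, and write $\nu(\varepsilon)=\nu_0+\nu_1$, where $\nu_1$ counts the $r$-crowded steps and $\nu_0$ the others. We claim that $\exp(\theta\nu_0-\nu_1)$, accumulated along the steps, is a supermartingale. Condition on the previous steps and on $i$.

- If no near partner gives a gap of at least $\varepsilon$, the next factor is at most one.
- Otherwise, all partners that are not near give a gap of at least $\varepsilon$. The mean of the next factor is then at most $d^{-1/2}e^\theta+e^{-1}=d^{-1/4}+e^{-1}<1$.

By Markov's inequality, $\theta\nu_0\le\nu_1+3\log N+1/\varepsilon$ except with probability $N^{-3}e^{-1/\varepsilon}$. These probabilities, for $\varepsilon=1,\frac12,\frac14,\dots$, sum to less than $N^{-3}$. Outside the union of the exceptional events,

$$
\nu(\varepsilon)\le2\nu_1+1/\varepsilon+CM
$$

for all dyadic $\varepsilon$. Lemma 3.1 bounds $\nu_1$, monotonicity of $\nu$ extends the estimate to all $\varepsilon$, and (7) supplies the minimum in (8). ∎

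**Theorem 3.3.** *For every connected graph, every $W$, every initial condition and every $t$,*

$$
\mathbb E\|x(t)-z(t)\|_\infty\le C\left[\Big(\frac{\log N}{\log(1+d)}\Big)^{1/3}+\log\log N\right].
$$

*In particular, $J_\infty$ satisfies the same bound.*

*Proof.* Fix $v$ and a schedule satisfying (8). Split the sum (3) at the gap $\tau=M^{1/3}/\log N\in[1/\log N,1]$. Since $\log(1+d)\le\sqrt d$,

$$
d^{-1/4}\tau^{-1/2}=d^{-1/4}\big(\log(1+d)\big)^{1/2}M^{1/3}\le M^{1/3}.
$$

We also have $\tau\min\{M,\tau^{-3/2}\}\le M^{1/3}$ and $\int_0^1\min\{M,\varepsilon^{-3/2}\}\,d\varepsilon\le3M^{1/3}$. The large gaps thus contribute at most

$$
\sum_{a_s\ge\tau}a_s=\tau\nu(\tau)+\int_\tau^1\nu(\varepsilon)\,d\varepsilon\le C\big(M^{1/3}+\log\log N\big).
$$

For the small gaps,

$$
V=\sum_{a_s<\tau}a_s^2\le\int_0^\tau2\varepsilon\,\nu(\varepsilon)\,d\varepsilon
\le C\big(d^{-1/4}\tau^{1/2}+\tau+M\tau^2\big)\le\frac{CM^{2/3}}{\log N}.
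$$

By Lemma 2.1, their contribution exceeds $\sqrt{V\log N}\le CM^{1/3}$ in absolute value with probability at most $2N^{-4}$.

A union bound over $v$ shows that $\|x(t)-z(t)\|_\infty\le C(M^{1/3}+\log\log N)$ except with probability $3N^{-2}$. On the exceptional event the norm is at most $N-1$. ∎

## 4 Lower bounds

An agent has a large error if the roundings at its most influential steps all push it in the same direction. We look for many agents for which these steps are few and distinct.

Extend the reversed schedule to an infinite i.i.d. sequence, of which horizon $t$ uses the first $t$ terms. A superscript $v$ refers to the backward process started at $e_v$. The *weight* of a set $S$ of steps for agent $v$ is $\sum_{s\in S}a_s^v$.

**Lemma 4.1.** *Suppose that the following holds with probability at least $\pi$ over the schedule and $x(0)$. There are at least $16\eta^{-2m}$ agents $v$ and pairwise disjoint sets of steps $S_v$ such that*

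*(i) $S_v$ has at most $m$ steps, each between two generic agents;*

*(ii) $S_v$ has weight at least $H$ for $v$.*

*Then $J_\infty\ge\frac\pi2(\eta H-2)$.*

*Proof.* We may assume $\eta H>2$. The probability that such a family exists within the first $t$ steps has limit at least $\pi$. Condition on a schedule and an initial condition for which it exists, and fix one family.

By (2), for each $s\in S_v$ there is an event of probability $\eta^2$, depending only on the two dithers of step $s$, that forces $g^v_s\xi_s\ge\eta a_s^v$. Let $A_v$ be the intersection of these events over $s\in S_v$. The events $A_v$ are independent, and $\mu=\sum_v\mathbb P[A_v]\ge16$. By Chebyshev's inequality, more than $\mu/2$ of them occur with probability at least $3/4$.

Let $R_v=\sum_{s\le t,\ s\notin S_v}g^v_s\xi_s$. Lemma 2.1 and (5) give $\mathbb P[R_v\le-2\mid A_v]\le e^{-8}$. By Markov's inequality, the number of agents for which both $A_v$ and $R_v\le-2$ occur reaches $\mu/2$ with probability at most $2e^{-8}<1/4$.

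So, with probability at least $1/2$, some agent satisfies both $A_v$ and $R_v>-2$. For that agent, (3) gives $x_v(t)-z_v(t)\ge\eta H-2$. Let $t\to\infty$ and use Proposition 2.2. ∎

### 4.1 Arbitrary networks

**Theorem 4.2.** *Under Assumption 1, there are $c>0$ and $N_0$, depending only on $\eta$, such that*

$$
J_\infty\ge c\log\log N
$$

*for every connected graph with $N\ge N_0$ agents and every $W$.*

*Proof.* Let $\varepsilon=(\log N)^{-1/2}$ and $T_v=\{s:a_s^v\ge\varepsilon\}$. By (7), $|T_v|\le m:=138(\log N)^{3/4}$. We establish three properties of these sets.

(i) *Almost surely, each $T_v$ has weight at least $\frac14\log\log N-C$.* Put $y=\sqrt\varepsilon>1/N$. Let $\phi(u)=u\log(u/y)-u+y$ for $u\ge y$, and $\phi(u)=0$ otherwise. Since $p^v(s)\to\mathbf 1/N$, the sum $\sum_l\phi(p^v_l)$ decreases from $\phi(1)\ge\frac14\log\log N-1$ to zero.

On $u>0$ we have $\phi''(u)\le\min\{1/u,1/y\}$. The first factor of the integrand in (4) is at most $u$, because the entries are nonnegative. Hence a step with gap $a$ lowers the sum by at most $\min\{a,a^2/(4y)\}$. By (7), the steps outside $T_v$ lower it in total by at most

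$$
\frac1{4y}\int_0^\varepsilon2u\cdot138\,u^{-3/2}\,du=138 .
$$

The rest of the decrease is at most the weight of $T_v$.

(ii) *Each $T_v$ meets at most $2m/\varepsilon$ of the sets.* Averaging preserves the identity $\sum_vp^v=\mathbf 1$. Hence $\sum_va_s^v\le2$ for every $s$, and a step belongs to at most $2/\varepsilon$ sets.

(iii) *With probability bounded below, many agents retain a fixed share of the weight.* Let $S_v$ consist of the steps of $T_v$ between two generic agents, and let $\rho_v\in[0,1]$ be the ratio of the weights of $S_v$ and $T_v$. Given the schedule, Assumption 1 implies $\mathbb E\rho_v\ge\eta^2$. Thus, with probability at least $\eta^2/2$, the average of the $\rho_v$ is at least $\eta^2/2$. In that case at least $\eta^2N/4$ agents have $\rho_v\ge\eta^2/4$.

By (ii), a greedy choice among these agents gives at least $\eta^2N\varepsilon/(8m)$ of them with disjoint sets $S_v$. Since $m=o(\log N)$, this exceeds $16\eta^{-2m}$ for large $N$. Lemma 4.1 applies with $\pi=\eta^2/2$ and $H=\frac{\eta^2}4\big(\frac14\log\log N-C\big)$. ∎

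### 4.2 Uniform edge selection

On a sparse graph there is a second source of error. For a while, the agents on some short path may happen to communicate only with one another, however well connected the graph is.

**Theorem 4.3.** *Under Assumption 1, there are $c>0$ and $N_0$, depending only on $\eta$, such that*

$$
J_\infty\ge c\Big(\frac{\log N}{\log\Delta}\Big)^{1/3}
$$

*for uniform selection on every connected graph with $N\ge N_0$ agents and maximum degree $\Delta$.*

*Proof.* Let $L=\lfloor c_0(\log N/\log\Delta)^{1/3}\rfloor$, where $c_0^{-3}=48+36\log(1/\eta)$. Since $\Delta\ge2$,

$$
\Delta^{12L^3}\eta^{-6L^3}\le N^{1/4}. \tag{9}
$$

If $L<8/\eta$, the claim follows from Theorem 4.2. Assume from now on that $L\ge8/\eta$.

(i) *There are many well separated paths.* A ball of radius $2L+2$ has at most $\Delta^{2L+3}\le N^{1/4}$ vertices. We can therefore choose at least $N^{3/4}$ vertices at mutual distances greater than $2L+2$. From each of them choose a shortest path $v_0,\dots,v_L$ to a vertex at distance $L$. No edge of the graph touches two of these paths.

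(ii) *Many of the paths are temporarily isolated.* Generate the reversed schedule by independent Poisson clocks of rate $1/\Delta$ on the edges. Consider the first $L^2+L+1\le3L^2$ time slots of length one. Call a path *successful* if all its agents are generic and the following holds:

- in each odd slot, every edge $(v_k,v_{k+1})$ with $k$ even rings exactly once;
- in each even slot, every edge $(v_k,v_{k+1})$ with $k$ odd rings exactly once;
- during these slots there is no other ring of an edge touching the path.

At most $(L+1)\Delta$ edges touch the path. The requirement in one slot thus has probability at least $\Delta^{-L}e^{-(L+1)}\ge\Delta^{-4L}$. By (9), a path is successful with probability at least $\Delta^{-12L^3}\eta^{L+1}\ge N^{-1/4}$, independently of the other paths. For large $N$, with probability at least $1/2$ there are at least $\sqrt N/2$ successful paths.

(iii) *The steps on a successful path have weight at least $L/2$ for $v_0$.* During these slots the backward process from $v_0$ stays on the path. Write $p_k$ for its entry at $v_k$. Averaging adjacent entries preserves the ordering $p_0\ge\dots\ge p_L$. A step with gap $a$ therefore raises $\sum_kkp_k$ by $a/2$.

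Suppose that the total weight is less than $L/2$. Then $\sum_kkp_k<L/4$ throughout, which implies $p_L<1/(2L+2)$. On the other hand $p_0\ge1/(L+1)$. At the end of a slot, the entries agree across every edge used in that slot. The gaps of the next slot therefore sum to $p_0-p_L>1/(2L+2)$. The last $L(L+1)$ slots then have weight greater than $L/2$, a contradiction.

Each successful path has at most $m=3L^3$ steps, and (9) gives $\eta^{-2m}\le N^{1/4}$. For large $N$, Lemma 4.1 applies with $\pi=1/2$ and $H=L/2$. It gives $J_\infty\ge\frac14(\eta L/2-2)\ge\eta L/16$. ∎

Theorems 3.3, 4.2 and 4.3 together determine the order of the cost whenever the degrees are polynomially related.

**Corollary 4.4.** *Let Assumption 1 hold, and consider uniform selection on a connected graph whose minimum and maximum degrees satisfy $\Delta\le(1+d)^\kappa$. Then, for $N\ge N_0(\eta)$,*

$$
J_\infty\asymp\Big(\frac{\log N}{\log\Delta}\Big)^{1/3}+\log\log N,
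$$

*with constants depending only on $\eta$ and $\kappa$. This includes all connected regular graphs and all connected graphs of bounded degree.*

## 5 Complete graph

The estimates so far lose constant factors, because they treat each rounding error as a bounded noise. To find the leading constant we need the exact transitions of (1).

### 5.1 Symbolic dynamics

As in [1], put $n_i=\lfloor2x_i\rfloor$, and call it the *level* of agent $i$. Primes denote values after one iteration. A meeting gives $n_i'=n_i-q_p(x_i)+q_p(x_j)$. Since $\lfloor x_i\rfloor=\lfloor n_i/2\rfloor$,

$$
n_i'+n_j'=n_i+n_j,\qquad
n_i'\le\Big\lceil\frac{n_i}2\Big\rceil+\Big\lfloor\frac{n_j}2\Big\rfloor+1\le\frac{n_i+n_j+3}2, \tag{10}
$$

and likewise with $i$ and $j$ exchanged.

**Lemma 5.1.** *Let $\ell\in\mathbb Z$ and $\Phi=\sum_l(n_l-\ell)_+^2$, and consider a meeting with $n_i\ge n_j$.*

*(i) $\Phi$ increases by at most 4, and it can increase only if $n_i\ge\ell$ and $n_j\ge\ell-1$.*

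*(ii) If $n_i>\ell$ and $n_j\le\ell-3$, then $\Phi$ decreases by at least $(n_i-\ell)^2/2$.*

*(iii) If both agents are generic, $n_i=\ell$ and $n_j\ge\ell-1$, then with probability at least $\eta^2$ one of them moves above $\ell$.*

*Proof.* (i) By (10), $|n_i'-n_j'|$ is at most 3 and has the parity of $n_i-n_j$. If $n_i-n_j\ge2$, the difference does not grow, and by convexity neither does $\Phi$. If $n_i-n_j\le1$, the only outcome with a larger difference is the pair of levels $\{n_i+1,n_j-1\}$. The second differences of $(n-\ell)_+^2$ are at most 2, so the increase is at most 4. It vanishes when $n_i<\ell$.

(ii) Both new levels are at most $(n_i+\ell)/2$, so each contributes at most $(n_i-\ell)^2/4$.

(iii) By (2), the first inequality in (10) is an equality with probability at least $\eta^2$. The same is true of the corresponding inequality for $n_j'$. The two bounds sum to $n_i+n_j+2\ge2\ell+1$, so one of them is at least $\ell+1$. ∎

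Level $\ell+1$ is thus fed by meetings between levels $\ell$ and $\ell-1$. For instance, the states $0.9$ and $1.1$ can become $1.9$ and $0.1$. This suggests that the fraction of agents at a high level is proportional to the product of the fractions at the two preceding levels, so that their logarithms grow like Fibonacci numbers. The next subsection turns this into a proof.

### 5.2 Steady state

**Lemma 5.2.** *Let $X,X'$ be consecutive states of a stationary finite Markov chain, and let $Y,Y'$ be the values of a real function at these states. Put*

$$
U=\mathbb E[(Y'-Y)_+\mid X],\qquad D=\mathbb E[(Y-Y')_+\mid X].
$$

*Let $G$ be an event determined by $X$, and let $B\ge4$, $y\in\mathbb R$ and $u>0$. Suppose that $Y'-Y\le4$ always, that $Y-Y'\le B$ on $G$, and that $D\ge\max\{4U,1/N\}$ on $G\cap\{Y\ge y\}$. Then*

$$
\mathbb P\big[G^c\cup\{Y\ge y+u\}\big]\le16N\big(\mathbb P[G^c]+2^{-u/(2B)}\big).
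$$

*Proof.* Let $\psi$ be a primitive of $\lambda(s)=\min\{1,2^{(s-y-u)/(2B)}\}$, and put $Q=\mathbb E[\psi(Y')-\psi(Y)\mid X]$. Over a distance $B$, the function $\lambda$ changes by a factor of at most $\sqrt2$. Hence, on $G$,

$$
Q\le\lambda(Y)\big(\sqrt2\,U-D/\sqrt2\big).
$$

On $G$, this is at most $4\sqrt2\cdot2^{-u/(2B)}$ if $Y<y$, at most zero if $Y\ge y$, and at most $-1/(2\sqrt2N)$ if $Y\ge y+u$. On $G^c$ we have $Q\le4$. Stationarity gives $\mathbb EQ=0$, and so

$$
\mathbb P[G\cap\{Y\ge y+u\}]\le16N\,2^{-u/(2B)}+8\sqrt2\,N\,\mathbb P[G^c].
$$

Adding $\mathbb P[G^c]$ completes the proof. ∎

**Theorem 5.3.** *Consider uniform selection on the complete graph, under Assumption 1. Then, as $N\to\infty$,*

$$
J_\infty=\frac{\log\log N}{2\log\varphi}+O(1),\qquad\varphi=\frac{1+\sqrt5}2 .
$$

*The same estimate holds for $\|X-\bar x\mathbf 1\|_\infty$ with probability $1-O(N^{-1/3})$. The implied constants depend only on $\eta$. The upper bounds hold for every initial condition, with absolute constants.*

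*Proof.* Condition on $x(0)$ and start the chain from the stationary vector $X$ of Proposition 2.2. Let $f_0=f_1=1$ and $f_{k+1}=f_k+f_{k-1}$, so that $f_k\asymp\varphi^k$. Throughout, $N$ is large.

*Upper bound.* Define

$$
\ell_k=\lceil2\bar x\rceil+25+k,\qquad Z_k=\#\{i:n_i\ge\ell_k\},\qquad\Phi_k=\sum_i(n_i-\ell_k)_+^2\ \ge Z_{k+1}.
$$

Let $b_k=\max\{2^{-f_k}N/128,\ N^{1/3}\}$. This sequence is nonincreasing, and

$$
b_{k+1}\ge128\,b_kb_{k-1}/N. \tag{11}
$$

Indeed, (11) is the Fibonacci recursion if $b_k>N^{1/3}$, and otherwise it follows from $b_{k-1}\le N/128$.

Let $G_1$ be the event that $\|X-\bar x\mathbf 1\|_\infty\le\log N$ and that at most $N/256$ agents have $X_i\ge\bar x+12$. By (6),

$$
\mathbb P[G_1^c]\le2Ne^{-2\log^2N}+(2/e)^N .
$$

On $G_1$ we have $Z_0\le b_0$ and $Z_1\le b_1$, and at least $N/2$ agents have level at most $\ell_1-3$. For $k\ge1$ put $G_{k+1}=G_k\cap\{Z_{k+1}\le b_{k+1}\}$.

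Take $Y=\Phi_k$. On $G_k$, parts (i) and (ii) of Lemma 5.1 give

$$
\binom N2U\le4b_kb_{k-1},\qquad\binom N2D\ge\frac N4\,\Phi_k, \tag{12}
$$

and one meeting lowers $\Phi_k$ by at most $B=8\log^2N$. By (11) and (12), Lemma 5.2 applies with $G=G_k$ and $y=u=b_{k+1}/2$. It yields

$$
\mathbb P[G_{k+1}^c]\le16N\big(\mathbb P[G_k^c]+e^{-N^{1/4}}\big).
$$

Now let $k$ be the first index with $b_{k-1}=N^{1/3}$. Then $k=\log\log N/\log\varphi+O(1)$, and iterating the last inequality gives $\mathbb P[G_k^c]\le e^{-\log^2N}$. Stationarity implies $\mathbb ED=\mathbb EU$. Using (12) once more,

$$
\mathbb P[G_k\cap\{\Phi_k\ge1\}]\le2N\,\mathbb ED=2N\,\mathbb EU
\le\frac{8N^{5/3}}{\binom N2}+8N\,\mathbb P[G_k^c]=O(N^{-1/3}).
$$

So, with probability $1-O(N^{-1/3})$, no level exceeds $\ell_k$, and $\max_iX_i\le\bar x+k/2+O(1)$.

The process $-x(t)$ has the same transition law as (1), which gives the corresponding bound on the minimum. Finally, (6) implies $\mathbb E\|X-\bar x\mathbf 1\|_\infty^2=O(\log N)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to $J_\infty$.

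*Lower bound.* Except with probability exponentially small in $N$, at least $\eta N/2$ agents are generic. Fix such an initial condition. Put $h=\sqrt{2/\eta}$ and $\gamma=\eta^2/64$, and define

$$
\tilde\ell_k=\lfloor2\bar x-2h\rfloor-1+k,\qquad
\tilde Z_k=\#\{i\text{ generic}:n_i\ge\tilde\ell_k\},\qquad
c_k=\frac N\gamma\Big(\frac{\gamma\eta}4\Big)^{f_k}.
$$

Then $c_0=c_1=\eta N/4$ and $c_{k+1}=\gamma c_kc_{k-1}/N$. Let $\tilde G_k$ be the event that $\tilde Z_j\ge c_j$ for all $0\le j\le k$. By (6) with $\beta=\eta/4$, we have $\mathbb P[\tilde G_1^c]\le(2/e)^N$.

Suppose that $k\ge1$ and $c_{k+1}\ge N^{1/3}$. Take $Y=-\tilde Z_{k+1}$, whose jumps have size at most 2. We estimate $U$ and $D$ on the event $\tilde G_k\cap\{\tilde Z_{k+1}\le2c_{k+1}\}$. Each agent is selected with probability $2/N$, so $U\le4c_{k+1}/N$.

Next, count the pairs of generic agents with one at level $\tilde\ell_k$ and the other at level $\tilde\ell_k$ or $\tilde\ell_k-1$. Since $2c_{k+1}+1\le c_k/2\le c_{k-1}/2$, their number is at least

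$$
\tfrac12(\tilde Z_k-\tilde Z_{k+1})(\tilde Z_{k-1}-\tilde Z_{k+1}-1)\ge c_kc_{k-1}/8 .
$$

Lemma 5.1(iii) therefore gives

$$
D\ge\eta^2\cdot\frac{c_kc_{k-1}}8\cdot\frac2{N^2}=\frac{16c_{k+1}}N\ge\max\{4U,1/N\}.
$$

Lemma 5.2, with $G=\tilde G_k$, $B=4$, $y=-2c_{k+1}$ and $u=c_{k+1}$, yields

$$
\mathbb P[\tilde G_{k+1}^c]\le16N\big(\mathbb P[\tilde G_k^c]+e^{-N^{1/4}}\big).
$$

Let $k$ be the last index with $c_k\ge N^{1/3}$. Again $k=\log\log N/\log\varphi+O(1)$, and iterating gives $\mathbb P[\tilde G_k^c]=O(1/N)$. On $\tilde G_k$ some agent has $X_i\ge\tilde\ell_k/2=\bar x+k/2-O(1)$. This proves the lower bound, both in probability and in expectation. ∎

## 6 Discussion

One of the design questions of [1] is the choice between the deterministic and the probabilistic quantizer. For the compensating rule with generic initial states, the worst-agent criterion separates them on every sufficiently large network. Deterministic rounding eventually keeps every error at most one [1, Corollary 3.3], whereas with probabilistic rounding the expected largest error diverges with $N$. Table 1 collects the results.

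| Network | Edge selection | $J_\infty$ |
|---|---|---|
| Any connected graph | arbitrary | at least $c\log\log N$ |
| Bounded degree (rings, grids, expanders) | uniform | $\asymp(\log N)^{1/3}$ |
| Hypercube | uniform | $\asymp(\log N/\log\log N)^{1/3}$ |
| Connected $\Delta$-regular graph | uniform | $\asymp(\log N/\log\Delta)^{1/3}+\log\log N$ |
| Complete graph | uniform | $\log\log N/(2\log\varphi)+O(1)$ |

*Table 1. Worst-agent error in quantization steps, under Assumption 1 and for large $N$.*

### 6.1 Network design

By Theorems 4.2 and 5.3, the complete graph is optimal up to a constant factor among all networks. Sparse expanders, which often replace it when speed is the concern, do not achieve the same order. By Corollary 4.4, a family of regular graphs with uniform selection has $J_\infty=O(\log\log N)$ if and only if $\log\Delta$ is at least of order $\log N/(\log\log N)^3$.

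These statements are asymptotic. The growth rates are slow and the constants have not been optimized, so they do not predict large errors at moderate sizes.

### 6.2 Open questions

The upper and lower bounds need not match when the degrees are very unequal, as on a star, or when the selection is not uniform. The leading constant on sparse graphs also remains open, and it may depend on the fractional parts of the initial states. Finally, we do not know whether some network has a smaller leading constant than $1/(2\log\varphi)$.
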